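# Solving Large Systems of Variational Inequalities in Reflexive Banach Spaces with Few Evaluations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We introduce a randomized hybrid algorithm for systems of $N$ variational inequalities. The mappings are either Bregman inverse strongly monotone with a common feasible zero, or monotone and hemicontinuous with a common solution. Under the assumptions of Kassay, Reich and Sabach on the Bregman function and the errors, the algorithm converges strongly for every outcome of its random choices. In $L_p$, with exact evaluations and $N$ larger than a fixed power of $1/\varepsilon$, it finds an $\varepsilon$-solution with $O(N\varepsilon^{-q/(q+1)})$ expected evaluations, where $q=\max\{2,p\}$. The previous guarantee was $O(N\varepsilon^{-q})$, and the new order is optimal. In every Bochner space carrying such a Bregman function, we determine the optimal cost for small $\varepsilon$ and large $N$, up to universal constants, in terms of a dentability-type index.

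*Mathematics Subject Classification.* 47H05, 47J25, 49J40, 46B20, 90C60.

*Key words and phrases.* Bregman projection, dentability, hybrid algorithm, monotone mapping, oracle complexity, variational inequality.

## 1. Introduction

Let $K_1,\dots,K_N$ be closed and convex subsets of a real reflexive Banach space $X$, and let $A_i:K_i\to X^*$ be mappings. We study the following system:

$$\text{find } x\in K:=\bigcap_{i=1}^N K_i \text{ with } \langle A_ix,y-x\rangle\ge0\quad\text{for all } y\in K_i,\ i=1,\dots,N. \tag{1.1}$$

Its solution set is denoted by $V$. Convex feasibility problems and the search for common zeroes or common minimizers are all of this form [7].

Kassay, Reich and Sabach [11] solved (1.1) by hybrid algorithms, which go back to Haugazeau [9] (see also [4]). They proved strong convergence to the Bregman projection of the starting point onto $V$, in the presence of computational errors. Each of their iterations is a *sweep*, that is, it evaluates all $N$ operators.

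No rate is stated in [11], but the proof of its Lemma 3 provides one. Without errors, one of the first $n$ iterates has all its residuals bounded by $2\omega(D/n)$. Here $D$ is the initial Bregman distance to $V$ and $\omega$ is the inverse of the modulus of total convexity. In $L_p$ this gives accuracy $\varepsilon$ after $O(N\varepsilon^{-q})$ evaluations, where $q=\max\{2,p\}$.

Later work includes countable systems [17], random activation of the operators in Hilbert space [15], and linear rates for random Bregman projections onto affine sets [12]. We know of no better general bound in the setting of [11].

The closest quantitative results concern convex minimization. Carmon, Jambulapati, Jin and Sidford [6] minimize the maximum of $N$ Lipschitz convex functions on a Euclidean space with $N\varepsilon^{-2/3}+\varepsilon^{-8/3}$ queries, up to logarithmic factors, and show that the first term is necessary. The second term was improved in [2]. The exponent $p/(p+1)$ occurs in [1] for minimization with an $\ell_p$ ball oracle. These methods accelerate the descent of an objective function, and (1.1) has no such function.

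Our purpose is to strengthen the convergence theorems of [11] without adding to their hypotheses.

- Theorem 1 gives the same strong limit under the hypotheses of [11, Theorems 1, 2, 4 and 5]. After $O(nN)$ expected evaluations, our output is within $\omega(D/n)/n$ of an approximate solution of each inequality. The tolerance of these approximate solutions tends to zero as $n\sqrt N\to\infty$ and the errors vanish. For large systems we thus gain a factor $1/n$ for every admissible Bregman function.
- Theorem 2 determines the optimal number of exact evaluations, for small $\varepsilon$ and large $N$, in every space $L_r([0,1];Y)$, $1<r<\infty$, which carries an admissible function. The constants are universal.
- Corollary 2 shows that in $L_p$ our algorithm attains this optimum, $N\varepsilon^{-q/(q+1)}$, with no logarithmic factor.

The gain requires $N$ to be large in comparison with $1/\varepsilon$. For other $N$ the algorithm retains the order of the old bound. We do not treat the pseudomonotone mappings of [11, Theorem 3].

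Several ingredients are borrowed. Sampling constraints and increasing the weights of the violated ones is due to Clarkson [8]. Our lower bound adapts the randomly placed chain of [6]. The index in Section 4 is a variant of James's tree heights [10] and of the dentability index, and we pass from it to weakly convergent sequences in a Bochner space as Lancien does [13]. Choosing a point of maximal rank follows Littlestone [14].

The acceleration itself comes from the following observation. We construct close pairs of hybrid iterates in such a way that each inequality is substantially violated by at most one of these iterates. In an average, that iterate can be exchanged for its partner at very little cost.

Section 2 collects the necessary facts about functions and mappings. Section 3 contains the algorithm and its analysis, Section 4 is concerned with optimality, and Section 5 with particular cases.

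## 2. Preliminaries

**2.1. Facts about functions.** The Bregman distance of a Gâteaux differentiable convex function $f:X\to\mathbb R$ is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

We call $f$ *admissible* if it satisfies the assumptions of [11]:

- $f$ is a Legendre function;
- $f$ is bounded, uniformly Fréchet differentiable and totally convex on bounded sets;
- $\nabla f^*$ is defined on $X^*$ and is bounded on bounded sets.

Total convexity on bounded sets means that $\inf\{D_f(y,x):x\in E,\ \|y-x\|=t\}>0$ for each bounded set $E$ and each $t>0$.

Throughout the paper $f$ is admissible. We recall some facts from [11, Section 2.1]. We have $\nabla f^*=(\nabla f)^{-1}$, and $\nabla f$ is bounded and uniformly continuous on bounded sets. On a nonempty, closed and convex set $C$, the function $D_f(\cdot,x)$ has a unique minimizer $\operatorname{proj}^f_C(x)$. It is the point $y\in C$ for which

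$$\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0\quad\text{for all } z\in C. \tag{2.1}$$

The three point identity reads

$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle. \tag{2.2}$$

Taking $z=x$, we see that $D_f(y,x)\le\langle\nabla f(x)-\nabla f(y),x-y\rangle$.

For a bounded set $E$, put

$$\omega(t)=\omega_E(t):=\sup\{\|y-x\|:x\in E,\ y\in X,\ D_f(y,x)\le t\}.$$

The function $D_f(\cdot,x)$ is convex and vanishes at $x$. Together with total convexity, this gives

$$\omega(ct)\le c\,\omega(t)\quad(c\ge1),\qquad \lim_{t\to0}\omega(t)=0. \tag{2.3}$$

In particular, $\omega$ is finite.

**2.2. Facts about mappings of monotone type.** The anti-resolvent of a mapping $A$ is $A^f=\nabla f^*\circ(\nabla f-A)$. A single-valued mapping $A$ is *Bregman inverse strongly monotone* (BISM) [5] if $\langle Ax-Ay,A^fx-A^fy\rangle\ge0$ on its domain.

If $A_i$ is monotone and hemicontinuous on $K_i$, then its sum $B_i$ with the normal cone of $K_i$ is maximal monotone, and the zeroes of $B_i$ are the solutions of the $i$-th inequality [16]. For $\lambda>0$, the resolvent $\operatorname{Res}^f_{\lambda B_i}=(\nabla f+\lambda B_i)^{-1}\circ\nabla f$ is single-valued and defined on all of $X$ [3] (see [11, Section 2.3]).

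CONDITION 1. The function $f$ is admissible. The errors $e_n^i\in X$ are fixed in advance and satisfy $\lim_n e_n^i=0$ for each $i$. One of the following holds.

**(A)** For some $\varepsilon_0>0$, each $A_i$ is BISM on $\{x:\operatorname{dist}(x,K_i)<\varepsilon_0\}$, and $\|e_n^i\|<\varepsilon_0$. The mappings have a common zero in $K$. We put $T_i=T_n^i=A_i^f$.

**(B)** Each $A_i$ is monotone and hemicontinuous on $K_i$, and $V\neq\emptyset$. Numbers $\lambda_n^i\ge\lambda>0$ are given. We put $T_i=\operatorname{Res}^f_{\lambda B_i}$ and $T_n^i=\operatorname{Res}^f_{\lambda_n^iB_i}$.

In both cases $V=\{x\in K:T_ix=x\text{ for all }i\}$. For (A), this is [11, Propositions 11 and 13].

An *evaluation* at $x\in K$, with indices $n$ and $i$, produces

$$u=x+e_n^i,\qquad y=T_n^iu,\qquad \xi=\nabla f(u)-\nabla f(y),\qquad H=\{z\in X:\langle\xi,z-y\rangle\le0\}. \tag{2.4}$$

Let $\theta=1$ in case (A) and $\theta=\lambda/\lambda_n^i\le 1$ in case (B). The BISM property, or the monotonicity of $B_i$, gives

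$$\langle\nabla f(z)-\nabla f(T_iz)-\theta\xi,\;T_iz-y\rangle\ge0\quad\text{for all } z\in K. \tag{2.5}$$

Taking $z\in V$, we obtain $V\subset H$. Hence $D_f(z,y)\le D_f(z,u)$ for $z\in V$, by (2.2).

The same conclusions hold with $(u,y)=(x,T_ix)$. Thus $V$ is contained in the intersection of $K$ with all the sets $\{z:\langle\nabla f(x)-\nabla f(T_ix),z-T_ix\rangle\le0\}$, where $x\in K$ and $1\le i\le N$. Choosing $x=z$ gives the reverse inclusion. So $V$ is closed and convex.

We call $z\in K$ an *$\varepsilon$-solution* if for each $i$ there is $z^i\in K$ with

$$\|z-z^i\|\le\varepsilon\quad\text{and}\quad\|z^i-T_iz^i\|\le\varepsilon .$$

A point whose residuals $\|z-T_iz\|$ are all at most $\varepsilon$ is an $\varepsilon$-solution. Conversely, if $X$ is a Hilbert space and $f=\frac12\|\cdot\|^2$, then $I-T_i$ is nonexpansive, so the residuals of an $\varepsilon$-solution are at most $2\varepsilon$.

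**2.3. Facts about averages.** Let $E_0$ be a bounded and convex set which contains a point $p\in V$. There is a bounded set $E\supset E_0$ which contains $u$, $y$ and $T_ix$ whenever $x\in K\cap E_0$, and which depends only on $f$, $E_0$ and $\sup\|e_n^i\|$.

Indeed, the points $u$ are bounded, and hence so are the numbers $D_f(p,y)\le D_f(p,u)$. For each unit vector $w$,

$$0\le D_f(p+w,y)=D_f(p,y)+f(p+w)-f(p)-\langle\nabla f(y),w\rangle .$$

This bounds $\nabla f(y)$, and therefore $y=\nabla f^*(\nabla f(y))$. The same argument applies to $T_ix$.

Let $\omega=\omega_E$, let $\mu$ be the modulus of continuity of $\nabla f$ on $E$, and set $G=\operatorname{diam}E+2\sup_E\|\nabla f\|_*$. Let $\chi$ be the least concave majorant on $[0,\infty)$ of

$$t\mapsto\min\{G,\ t+\omega(Gt)+\mu(\omega(Gt))\},$$

and put $\Omega(t)=\omega(G\chi(t))$. The functions $\chi$ and $\Omega$ are nondecreasing and tend to zero at zero. Neither depends on $N$.

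PROPOSITION 1. *Assume Condition 1 and fix $i$.*

(i) *For an evaluation (2.4) at $x\in K\cap E_0$, we have*

$$\|x-y\|+\|\xi\|_*\le\chi\big(\operatorname{dist}(x,H)+\|e_n^i\|\big).$$

(ii) *Consider evaluations with index $i$ at $x_1,\dots,x_g\in K\cap E_0$, with errors $e_j$ and sets $H_j$. If $\frac1g\sum_j(\operatorname{dist}(x_j,H_j)+\|e_j\|)\le t$, then $\bar x=\frac1g\sum_jx_j$ satisfies $\|\bar x-T_i\bar x\|\le\Omega(t)$.*

PROOF. (i) Let $t=\operatorname{dist}(x,H)+\|e_n^i\|$. Since $\langle\xi,x-y\rangle\le\|\xi\|_*\operatorname{dist}(x,H)$, we have $D_f(y,u)\le\langle\xi,u-y\rangle\le Gt$. Thus $\|u-y\|\le\omega(Gt)$ and $\|\xi\|_*\le\mu(\omega(Gt))$. Also $\|x-y\|+\|\xi\|_*\le G$, and the assertion follows.

(ii) Put $\zeta=\nabla f(\bar x)-\nabla f(T_i\bar x)$. By (2.5), $\langle\zeta,y_j-T_i\bar x\rangle\le\theta_j\langle\xi_j,y_j-T_i\bar x\rangle$. Therefore

$$
\begin{aligned}
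D_f(T_i\bar x,\bar x)\le\langle\zeta,\bar x-T_i\bar x\rangle
&=\frac1g\sum_j\big(\langle\zeta,x_j-y_j\rangle+\langle\zeta,y_j-T_i\bar x\rangle\big)\\
&\le\frac Gg\sum_j\big(\|x_j-y_j\|+\|\xi_j\|_*\big)\le G\chi(t).
\end{aligned}
$$

The last step uses (i) and the concavity of $\chi$. The definition of $\omega$ completes the proof. $\square$

## 3. Solving Variational Inequalities for BISM and Hemicontinuous Mappings

Assume Condition 1 and fix $x_0\in K$. Put

$$\varphi=D_f(\cdot,x_0),\qquad p=\operatorname{proj}_V^f(x_0),\qquad D=\varphi(p),$$

$$Q(x)=\{z\in X:\langle\nabla f(x_0)-\nabla f(x),z-x\rangle\le0\}.$$

We use Subsection 2.3 with $E_0=\{x:\varphi(x)\le D\}$, which is convex and, by (2.3), bounded.

Denote by $y_n^i$, $\xi_n^i$ and $H_n^i$ the objects (2.4) which correspond to the iterate $x_n$. The *loss* of the $i$-th inequality at $x_n$ is

$$\ell_n^i=\min\{D_f(z,x_n):z\in H_n^i\}.$$

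When $e_n^i=0$, it equals $D_f(y_n^i,x_n)$, by (2.1).

The algorithm runs in stages $s=0,1,2,\dots$, and the iteration counter $n$ is never reset. At the beginning of stage $s$, set $g=2^s$, $m=4g$ and $w_1=\dots=w_N=1$. Repeat the following *cycle* until $m$ iterates have been recorded in this stage.

> Draw $L$ uniformly from $\{0,\dots,N-1\}$. Perform $L$ sampling iterations and then one sweep.
>
> *Sampling iteration.* Draw an index $i_n$ with probabilities proportional to $w_1,\dots,w_N$, and evaluate only $y_n^{i_n}$.
>
> *Sweep.* Evaluate $y_n^1,\dots,y_n^N$, and let $i_n$ be the first index with the largest loss. If
> $$\sum_iw_i\ell_n^i\le\frac1{Nm}\sum_iw_i, \tag{3.1}$$
> then *record* $x_n$ and replace each $w_i$ by $w_i(1+N\ell_n^i)$.

Each iteration of either kind ends with

$$x_{n+1}=\operatorname{proj}^f_{K\cap H_n^{i_n}\cap Q(x_n)\cap Q(a_n)}(x_0), \tag{3.2}$$

where $a_n$ is the latest recorded point among $x_0,\dots,x_n$. If there is none, then $a_n=x_0$.

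Let $u_1,\dots,u_{4g}$ be the records of stage $s$, in their order of appearance. Let $J$ consist of $g$ indices $j\in\{1,\dots,2g\}$ with the smallest values of $\varphi(u_{2j})-\varphi(u_{2j-1})$. The output of the stage is

$$z_s=\frac1g\sum_{j\in J}u_{2j-1}. \tag{3.3}$$

We refer to this procedure as Algorithm (3.2). It uses no knowledge of $D$, of the moduli of $f$ or of a target accuracy. Each projection involves $K$ and three half-spaces, whereas those in [11] involve $N+1$ half-spaces. We count evaluations only, and not projections.

We prepare our theorem with three lemmata.

LEMMA 1. *The iterates are well defined and lie in $K\cap E_0$. For every $n$,*

$$\varphi(x_{n+1})-\varphi(x_n)\ge\ell_n^{i_n},\qquad D_f(p,x_n)\le D-\varphi(x_n). \tag{3.4}$$

*If $u$ and $u'$ are consecutive records, then $D_f(u',u)\le\varphi(u')-\varphi(u)$.*

PROOF. We have $Q(x_0)=X$. Suppose that $V\subset Q(x_k)$ for all $k\le n$. Then the closed and convex set in (3.2) contains $V$. So $x_{n+1}$ exists and $\varphi(x_{n+1})\le D$. By (2.1), this set is contained in $Q(x_{n+1})$, which completes the induction.

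By (2.2), every $z\in Q(x)$ satisfies $\varphi(z)\ge\varphi(x)+D_f(z,x)$. We apply this to $x_{n+1}\in Q(x_n)\cap H_n^{i_n}$, to $p\in Q(x_n)$, and to $u'\in Q(u)$. The last inclusion holds because $a_n=u$ in the iteration which produces $u'$. $\square$

LEMMA 2. *Fix a completed stage and an index $i$. After one suitable record is removed, the losses of the $i$-th inequality at the remaining records have sum less than $4/\sqrt N$.*

PROOF. By (3.1), each record multiplies $\sum_iw_i$ by at most $1+1/m$. So the final total weight is at most $eN$. Put $b=\sqrt{eN}$, and let $\ell_1,\dots,\ell_m$ be the losses in question. The final value of $w_i$ satisfies

$$\prod_{j=1}^m(1+N\ell_j)\le b^2 .$$

Remove a record with the largest loss. Each remaining factor is at most $b$. By concavity, $\log(1+t)\ge t\log b/(b-1)$ for $0\le t\le b-1$. Hence the remaining losses satisfy $N\sum\ell_j\le2(b-1)<4\sqrt N$. $\square$

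LEMMA 3. *Suppose that $1/(Nm)\ge\gamma>0$ in all cycles up to the $M$-th record of the run. Then the expected number of evaluations up to this record is at most $3NM+6D/\gamma$.*

PROOF. Condition on everything which precedes a given cycle. Call an iterate *heavy* if its losses violate (3.1) for the current weights, whether or not all these losses are computed.

For $0\le j<N$, let $\beta_j$ be the probability, given $L\ge j$, that the iterate reached after $j$ sampling iterations is heavy. This iterate depends only on the first $j$ sampled indices, so the probability is the same given $L=j$. The cycle therefore produces a record with probability $1-\beta$, where $\beta=\frac1N\sum_j\beta_j$.

At a heavy iterate, the conditional expectation of $\ell_n^{i_n}$ is at least $\gamma$, in both kinds of iteration. By (3.4), the increase $\Delta$ of $\varphi$ during the cycle satisfies

$$\mathbb E\Delta\ge\gamma\sum_{j=0}^{N-1}\beta_j\Big(1-\frac jN\Big)\ge\gamma\Big(\frac12\sum_j\beta_j-\sum_{l=1}^N\Big(\frac12-\frac lN\Big)_+\Big)\ge\gamma N\Big(\frac\beta2-\frac18\Big).$$

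Consequently,

$$\mathbb P(\text{the cycle produces a record})+\frac{2\,\mathbb E\Delta}{\gamma N}\ge\frac34 .$$

We sum this inequality over the cycles which begin before the $M$-th record. Whether a cycle is one of them is decided before it begins. These cycles produce at most $M$ records and increase $\varphi$ by at most $D$. Their expected number is thus at most $\frac43\big(M+2D/(\gamma N)\big)$. Each of them uses fewer than $2N$ evaluations. $\square$

REMARK 1. Lemmata 2 and 3 do not depend on the form of (3.2). They remain valid for any update rule and any nonnegative losses which are determined by the preceding iterations. In Lemma 3, $\varphi(x_n)$ may be replaced by any quantity with values in $[0,D]$ which increases by at least $\ell_n^{i_n}$ in iteration $n$.

We can now prove our main result. Let $\eta_s$ be the maximum of $\|e_n^i\|$ over all $i$ and all iterations $n$ of stage $s$.

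THEOREM 1. *Assume Condition 1 and let $x_0\in K$. For every outcome of the random choices, Algorithm (3.2) has the following properties.*

(i) *Every stage ends, and both $\{x_n\}$ and $\{z_s\}$ converge strongly to $\operatorname{proj}^f_V(x_0)$.*

(ii) *For each $k\ge1$, at one of the first $k$ sweeps all $N$ losses are at most $D/k$. These sweeps are completed within $2Nk$ evaluations.*

(iii) *For every $s$ and $i$ there is $z_s^i\in K$ such that, with $g=2^s$,*

$$\|z_s-z_s^i\|\le\frac1g\,\omega\Big(\frac Dg\Big),\qquad \|z_s^i-T_iz_s^i\|\le\Omega\Big(2\omega\Big(\frac4{g\sqrt N}\Big)+\eta_s\Big).$$

*Moreover, the expected number of evaluations up to the end of stage $s$ is at most $24(1+D)2^sN$. The functions $\omega$ and $\Omega$ depend only on $f$, $x_0$, $D$ and $\sup\|e_n^i\|$.*

PROOF. By (3.4), $\sum_n\ell_n^{i_n}\le D$. At a sweep, $\ell_n^{i_n}$ is the largest loss. This proves (ii) and shows that all losses tend to zero along the sweeps. If a stage did not end, then all its sufficiently late sweeps would satisfy (3.1), which is a contradiction.

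Since $\operatorname{dist}(x_n,H_n^i)\le\omega(\ell_n^i)$, Proposition 1(i) shows that $x_n-y_n^i\to0$ and $\xi_n^i\to0$ along the sweeps, for each $i$. Let $v\in K$ be a weak subsequential limit of the iterates at which sweeps occur. Passing to the limit in (2.5) with $z=v$, we obtain

$$\langle\nabla f(v)-\nabla f(T_iv),T_iv-v\rangle\ge0 .$$

Hence $T_iv=v$ for all $i$, that is, $v\in V$. The function $\varphi$ is weakly lower semicontinuous and $\{\varphi(x_n)\}$ is nondecreasing. So $D\le\varphi(v)\le\lim_n\varphi(x_n)\le D$. Now (3.4) gives

$$\|x_n-p\|\le\omega\big(D-\varphi(x_n)\big)\to0 .$$

Each $z_s$ is an average of iterates of stage $s$, so $z_s\to p$ too. This proves (i).

We turn to (iii). The $2g$ numbers $\varphi(u_{2j})-\varphi(u_{2j-1})$ are nonnegative and their sum is at most $D$. Each of the $g$ smallest is therefore at most $D/g$. By Lemma 1,

$$\|u_{2j}-u_{2j-1}\|\le\omega(D/g)\quad\text{for all } j\in J. \tag{3.5}$$

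Fix $i$. If the record removed in Lemma 2 is one of the points $u_{2j-1}$ in (3.3), replace it in (3.3) by $u_{2j}$. Otherwise make no change. Call the resulting average $z_s^i$. The first estimate in (iii) follows from (3.5).

The losses of the $i$-th inequality at the $g$ records which form $z_s^i$ have mean at most $t:=4/(g\sqrt N)$. By (2.3), $\omega(\ell)\le(1+\ell/t)\omega(t)$ for every $\ell\ge0$. So the distances from these records to their sets $H_n^i$ have mean at most $2\omega(t)$. Proposition 1(ii) now yields the second estimate.

Finally, apply Lemma 3 with $M=\sum_{s'\le s}4\cdot2^{s'}<8\cdot2^s$ and $\gamma=1/(4N2^s)$. $\square$

REMARK 2. Suppose that there are no errors. The guarantee which follows from [11] requires a number of sweeps $k$ with $2\omega(D/k)\le\varepsilon$. For all sufficiently large $N$, Theorem 1 only requires $\omega(D/g)\le g\varepsilon$. The least such $g$ is $o(1/\varepsilon)$, however poor the modulus of total convexity may be.

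## 4. The Optimal Number of Evaluations

In this section $X\ne\{0\}$, $K_i=X$ for all $i$, and there are no errors. We consider all systems of $N$ BISM mappings $A_i:X\to X^*$ which have a common zero in the closed unit ball $B$ of $X$.

A *method* knows $X$, $f$, $N$ and $\varepsilon$. It adaptively chooses queries $(i,x)$, receives $A_ix$, and finally returns a point. It may use arbitrary rules and may make discrete random choices, whose probabilities may depend on the answers received. We regard these choices as generated by one random seed. Let $\mathcal Q_N(\varepsilon)$ be the least number of evaluations with which some method returns an $\varepsilon$-solution of each such system with probability at least $1/2$.

For a convex set $C\subset B$ and $\delta>0$, put $C_\delta^{(0)}=C$ and

$$C_\delta^{(k+1)}=\operatorname{conv}\Big\{\frac{x+y}2:x,y\in C_\delta^{(k)},\ \|x-y\|\ge\delta\Big\}.$$

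These sets decrease with $k$ and $\delta$, and increase with $C$. Let $h(\delta)$ be the least $k$ with $B_\delta^{(k)}=\emptyset$.

This number is finite. Indeed, choose $t>0$ with $\omega_B(t)<\delta/2$. If $x,y\in B$ and $\|x-y\|\ge\delta$, then their midpoint $z$ satisfies

$$\tfrac12\big(f(x)+f(y)\big)-f(z)=\tfrac12\big(D_f(x,z)+D_f(y,z)\big)>t.$$

Thus $\sup f$ drops by at least $t$ at each step, while $f$ is bounded on $B$.

Define

$$\kappa(\varepsilon)=\min\{k\ge1:h(k\varepsilon)\le k\}.$$

This quantity depends only on the norm of $X$, and not on $f$. It follows directly from the definition that

$$\kappa(64\varepsilon)\le\kappa(\varepsilon)\le64\,\kappa(64\varepsilon). \tag{4.1}$$

We say that nonempty sets $S_0,\dots,S_k\subset B$ form a *$\delta$-cascade of length $k$* if, for $1\le j\le k$, each $x\in S_{j-1}$ is the weak limit of a sequence in $S_j$ whose terms are at distance at least $\delta$ from $x$.

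LEMMA 4. *Let $X=L_r([0,1];Y)$, where $1<r<\infty$. If $h(\delta)>k$, then $X$ contains a $(\delta/2)$-cascade of length $k$.*

PROOF. The space $X$ is linearly isometric to $L_r([0,1];X)$, so we may construct the cascade in the latter space. Let $S_j$ be the set of step functions with values in $B_\delta^{(k-j)}$.

Take $F\in S_{j-1}$. On an interval where $F$ is constant, write its value as a finite convex combination

$$x=\sum_l\lambda_l\frac{b_l+c_l}2,\qquad b_l,c_l\in B_\delta^{(k-j)},\quad\|b_l-c_l\|\ge\delta .$$

Divide this interval into $n$ equal parts. On each part, let $F_n$ take each of the values $b_l$ and $c_l$ on a subinterval of relative length $\lambda_l/2$. Then $F_n\in S_j$. Since $\|b_l-x\|+\|c_l-x\|\ge\delta$, we have $\|F_n-F\|_{L_r}\ge\|F_n-F\|_{L_1}\ge\delta/2$.

The functions $F_n-F$ are uniformly bounded, take their values in a fixed finite-dimensional subspace, and have mean zero on each of the small parts. Hence they converge weakly to zero. $\square$

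LEMMA 5. *Let $k\ge1$ and $N\ge2k$. If $X$ contains a $32k\varepsilon$-cascade of length $k$, then $\mathcal Q_N(\varepsilon)>Nk/32$.*

PROOF. Fix a method which makes at most $Nk/32$ evaluations, and put $a=8k\varepsilon$.

*Step 1: functionals.* Let $x\in S_{j-1}$, and let $x^n\in S_j$ converge weakly to $x$ with $\|x^n-x\|\ge4a$. Choose unit functionals $\zeta^n$ which norm $x^n-x$. Passing to a subsequence, we may assume that $\zeta^n$ converges weakly to some $\zeta$. Then

$$(\zeta^n-\zeta)(x^n)=\zeta^n(x^n-x)-\zeta(x^n-x)+(\zeta^n-\zeta)(x)\ge4a-o(1).$$

Discard finitely many terms and multiply $\zeta^n-\zeta$ by a suitable number in $(0,1/2]$. We obtain a weakly null sequence of functionals $\psi^n$ with $\|\psi^n\|_*\le1$ and $\psi^n(x^n)=a$.

*Step 2: the system.* Fix $p_0\in S_0$. For $j=1,\dots,k$, we shall choose $(p_j,\psi_j)$ to be a sufficiently late term of the sequence $(x^n,\psi^n)$ associated with $x=p_{j-1}$. Our first requirement is that $|\psi_l(p_j-p_{j-1})|\le2\varepsilon/k$ for all $l<j$. It ensures that $|\psi_j(p_k)-a|\le2\varepsilon$ for all $j$. Hence $p_k\in B$ belongs to each of the sets

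$$W_1=\{\psi_1\ge a-2\varepsilon\},\qquad W_j=\{\psi_{j-1}-\psi_j\le4\varepsilon\}\quad(2\le j\le k).$$

Let $\pi:\{1,\dots,k\}\to\{1,\dots,N\}$ be a uniformly random injection, independent of the seed. Put

$$A_{\pi(j)}=\nabla f-\nabla f\circ\operatorname{proj}^f_{W_j},$$

and let the other mappings be zero. The anti-resolvent of $A_{\pi(j)}$ is $\operatorname{proj}^f_{W_j}$. By (2.1), this mapping is BISM, and its zero set is $W_j$.

An $\varepsilon$-solution $z$ is within $2\varepsilon$ of each $W_j$. Therefore

$$\psi_k(z)\ge a-4\varepsilon-8(k-1)\varepsilon=4\varepsilon. \tag{4.2}$$

*Step 3: a simulated run.* We run the method in phases $0,\dots,k$. In phase $j$, queries to the indices $\pi(l)$ with $l\le\min\{j+1,k\}$ are answered correctly, and all other queries are answered by zero. For $j<k$, the first query to $\pi(j+1)$ made in phase $j$ ends this phase.

Consider the points produced in phases $0,\dots,j-1$. They include the query point which ends phase $j-1$, and the output if the method stops in one of these phases. These finitely many random points depend only on the seed, on $\pi$ and on $W_1,\dots,W_{j-1}$. Since $\{\psi^n\}$ is weakly null, we can impose a second requirement on the choice of $(p_j,\psi_j)$: with probability at least $1-1/(8k)$, we have $|\psi_j|\le2\varepsilon$ at all these points. This completes the construction.

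With probability at least $7/8$, these bounds hold for all $j$. On this event, a query to $\pi(l)$ in a phase $j\le l-2$ is made at a point where $|\psi_{l-1}|\le2\varepsilon$ and $|\psi_l|\le2\varepsilon$. Such a point lies in $W_l$, so zero is the correct answer. The simulated run thus coincides with the true one. If, in addition, phase $k$ is not reached, then the output violates (4.2).

*Step 4: the length of the phases.* Call phase $j<k$ *short* if it is ended by one of its first $N/16$ queries. Fix the seed and $\pi(1),\dots,\pi(j)$. The indices queried in phase $j$ form an initial segment of a sequence which does not depend on the remaining values of $\pi$. The index $\pi(j+1)$ is uniformly distributed over $N-j\ge N/2$ values. So phase $j$ is short with probability at most $1/8$.

By Markov's inequality, the probability that at least $k/2$ phases are short is at most $1/4$. If fewer are short, then reaching phase $k$ takes more than $Nk/32$ evaluations, which is impossible.

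The method therefore succeeds with probability at most $1/8+1/4<1/2$. The same bound holds for at least one fixed $\pi$. $\square$

THEOREM 2. *Let $f$ be an admissible function on $X$.*

(i) *For each $\varepsilon>0$ there is a constant $C(\varepsilon)$, independent of $N$, such that*

$$\mathcal Q_N(\varepsilon)\le24\,\kappa(\varepsilon)N+C(\varepsilon)\sqrt N .$$

(ii) *If $X=L_r([0,1];Y)$ with $1<r<\infty$, and if $0<\varepsilon\le1/32$ and $N\ge2\kappa(\varepsilon)$, then*

$$\mathcal Q_N(\varepsilon)\ge2^{-12}\kappa(\varepsilon)N .$$

PROOF. (i) Put $g=\kappa(\varepsilon)$ and $\delta=g\varepsilon$, so that $h(\delta)\le g$. Apply Subsection 2.3 with $E_0=B$, and choose $\rho>0$ with $\Omega(\rho)\le\varepsilon$. Define

$$B_{k,l}=\big(B_\delta^{(k)}\big)_\rho^{(l)}.$$

This set is empty if $k\ge h(\delta)$ or $l\ge h(\rho)$.

We run one stage of the algorithm of Section 3, with $m=4g$, but with a different update and different losses. Let $C_n$ be the intersection of $B$ with the sets $H_{n'}^{i_{n'}}$, $n'<n$. It is convex and contains a common zero. Let $(k_n,l_n)$ be the lexicographically largest pair for which $C_n$ meets $B_{k,l}$, and choose $x_n\in C_n\cap B_{k_n,l_n}$ by any fixed rule. These pairs do not increase with $n$. Taking midpoints and using maximality, we see that

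- any two points of $C_n\cap B_\delta^{(k_n)}$ are less than $\delta$ apart;
- any two points of $C_n\cap B_{k_n,l_n}$ are less than $\rho$ apart.

Set $\ell_n^i=4/\sqrt N$ if $\operatorname{dist}(x_n,H_n^i)\ge\rho$, and $\ell_n^i=0$ otherwise. If $\ell_n^{i_n}>0$, then $\|x_{n+1}-x_n\|\ge\rho$, and so the pair $(k_n,l_n)$ strictly decreases. This happens fewer than $h(\delta)h(\rho)$ times.

By Remark 1, Lemma 3 applies with $D=4h(\delta)h(\rho)/\sqrt N$, $M=m$ and $\gamma=1/(Nm)$. The expected number of evaluations is at most

$$12gN+96\,g\,h(\delta)h(\rho)\sqrt N. \tag{4.3}$$

The number $k_n$ changes fewer than $g$ times. So we can select $g$ of the $2g$ pairs $(u_{2j-1},u_{2j})$ within which it does not change. The two members of each selected pair are less than $\delta$ apart. Let $z$ be the average of their first members.

Fix $i$. By Lemma 2, the $i$-th loss vanishes at all records but at most one. Exchanging that record for its partner if necessary, we obtain an average $z^i$ with $\|z-z^i\|\le\delta/g=\varepsilon$. Proposition 1(ii) gives $\|z^i-T_iz^i\|\le\Omega(\rho)\le\varepsilon$. Thus $z$ is an $\varepsilon$-solution. Stop the method if it is about to exceed twice the bound (4.3). Markov's inequality then proves (i).

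(ii) Since $64\varepsilon\le2$, we have $h(64\varepsilon)>1$. Hence $k:=\kappa(64\varepsilon)-1\ge1$. By the minimality in the definition of $\kappa$, we have $h(64k\varepsilon)>k$. By (4.1), $\kappa(\varepsilon)/128\le k\le\kappa(\varepsilon)$. Now apply Lemmata 4 and 5. $\square$

REMARK 3. The method in Theorem 2(i) works with the sets $B_{k,l}$ and is not meant for computation. It serves to identify the optimal cost. In $L_p$, as we show next, Algorithm (3.2) itself attains this cost up to a constant.

PROBLEM 1. *Does the lower bound of Theorem 2(ii) hold, with a constant depending on $X$, in every infinite-dimensional space which carries an admissible function?*

## 5. Particular Cases

**5.1. Functions of Power Type.** Suppose that $D_f(y,x)\ge c\|y-x\|^q$ for all $x,y\in X$, where $c>0$ and $q\ge2$. Suppose also that $\nabla f$ is Hölder continuous on bounded sets, with exponent $\alpha\in(0,1]$.

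COROLLARY 1. *Let $f$ be as above, and let Condition 1 hold with $e_n^i=0$. If $0<\varepsilon<1$ and $N\ge\varepsilon^{-2q^3/\alpha}$, then Algorithm (3.2) produces an $\varepsilon$-solution after an expected number of evaluations which is at most $CN\varepsilon^{-q/(q+1)}$. The constant $C$ depends only on $f$, $x_0$ and an upper bound for $D$.*

PROOF. We let $C$ denote various constants of this kind. We have $\omega(t)\le Ct^{1/q}$. Hence $\chi(t)\le Ct^{\alpha/q}$ and $\Omega(t)\le Ct^{\alpha/q^2}$. With $g=2^s$, Theorem 1(iii) gives

$$\|z_s-z_s^i\|\le Cg^{-1-1/q},\qquad\|z_s^i-T_iz_s^i\|\le C(g\sqrt N)^{-\alpha/q^3}\le Cg^{-\alpha/q^3}\varepsilon .$$

Both bounds are at most $\varepsilon$ once $g$ exceeds a suitable constant multiple of $\varepsilon^{-q/(q+1)}$. Apply the cost estimate of Theorem 1 to the first such stage. $\square$

We have not tried to optimize the threshold for $N$.

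**5.2. The Spaces $L_p$.** Let $X=L_p[0,1]$, where $1<p<\infty$. Put $q=\max\{2,p\}$ and $f=\frac1q\|\cdot\|^q$. This function is admissible and satisfies the assumptions of Subsection 5.1 with $\alpha=\min\{1,p-1\}$ (see [18, 19]).

COROLLARY 2. *There are constants $c_p,C_p>0$ such that, whenever $0<\varepsilon\le1/32$ and $N\ge\varepsilon^{-2q^3/\alpha}$,*

$$c_pN\varepsilon^{-q/(q+1)}\le\mathcal Q_N(\varepsilon)\le C_pN\varepsilon^{-q/(q+1)} .$$

*The upper bound is attained by Algorithm (3.2), started at $x_0=0$ and stopped after this many evaluations.*

PROOF. Here $D\le1/q$, so the upper bound follows from Corollary 1 and Markov's inequality.

For the lower bound, let $v_1,v_2,\dots$ be disjointly supported unit vectors if $p\ge2$, and the Rademacher functions if $p<2$. Fix $k\ge1$ and put $\delta=2k^{-1/q}$. All the points

$$k^{-1/q}\sum_{j\le l}\pm v_j,\qquad 0\le l\le k,$$

lie in $B$. A point with $l<k$ terms is the midpoint of two points with $l+1$ terms which are $\delta$ apart. By backward induction, the points with $l$ terms lie in $B_\delta^{(k-l)}$. Thus $h(2k^{-1/q})>k$ for every $k$.

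Taking $k=\kappa(\varepsilon)$, we conclude that $k\varepsilon>2k^{-1/q}$, that is,

$$\kappa(\varepsilon)>(2/\varepsilon)^{q/(q+1)}.$$

Since $h(\delta)=1$ for $\delta>2$, we also have $\kappa(\varepsilon)\le2/\varepsilon+1$. Hence $N\ge2\kappa(\varepsilon)$, and Theorem 2(ii) applies with $r=p$ and $Y=\mathbb R$. $\square$

For instance, for large systems in $L_4$, the guarantee of order $\varepsilon^{-4}$ evaluations per mapping is replaced by the optimal order $\varepsilon^{-4/5}$.
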